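# Parallel $k$d-trees with Non-Amortized Batch Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic $k$d-trees are usually rebalanced by rebuilding subtrees, so their update bounds are amortized. The Pkd-tree of Men, Shen, Gu and Sun spends $O(\log^2 n)$ amortized work per updated point, and $O(\log^3 n)$ when tuned to guarantee $O(n^{1-1/D})$ range counting. A single insertion can cost $\Theta(n\log n)$. We remove the amortization in two ways, for every fixed dimension $D\ge2$.

First, suppose the algorithm may choose the splitting dimensions. We maintain one weight-balanced $k$d-tree (balancing parameter $3/8$) in linear space, with $O(n^{1-1/D})$ range counting. Every batch of $m$ updates takes optimal $O(m\log n)$ work and $O(\log n\log(2+m))$ span, deterministically. The cache bound also improves on that of the Pkd-tree.

Second, suppose the splitting rule is prescribed, for example cyclic or widest dimension. Using $O(n\log n)$ space, we process every batch in $O(\log^2 n)$ span and $O(\log^3 n)$ work per point. Against an oblivious adversary, the work per point of each batch is $O(\log^2 n)$ in expectation and $O(\log^2 n\log\log n)$ with high probability. We claim no cache bound for this second algorithm.

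## 1 Introduction

A $k$d-tree [3] partitions a point set recursively by axis-parallel hyperplanes, and one such tree serves range queries, nearest-neighbor queries and many others. Keeping it balanced is difficult, because nodes that split in different dimensions cannot be rotated. The usual remedy is to rebuild a subtree when it loses balance [15].

Men, Shen, Gu and Sun [14] made this approach parallel and cache-efficient. Their update theorem [14, Thm. 4.1] handles a batch of $m$ points in $O(\log^2 n)$ span and $O(\log^2 n)$ amortized work per point. Three gaps remain. The work exceeds that of a one-dimensional search tree by a logarithmic factor. The classical range-query guarantee costs another such factor. Finally, even the smallest batch may trigger a rebuild of the whole tree.

**We close all three gaps when the algorithm chooses the splitting dimensions, and we close the third when they are prescribed.** Tab. 1 gives the bounds.

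| | Splitting rule | Work per point | Cache misses per point | Range count |
|---|---|---|---|---|
| [14], constant $\alpha$ | any | $\log^2 n$, amortized | $\log(2+\frac nm)+\frac{\log n\log_M n}{B}$ | – |
| [14], $\alpha=\Theta(\frac1{\log n})$ | cyclic | $\log^3 n$, amortized | $\log(2+\frac nm)+\frac{\log^2 n\log_M n}{B}$ | $n^{1-1/D}$ |
| **Thm. 4.3**, $\alpha=\frac38$ | layered | $\log n$, worst case | $\log(2+\frac nm)+\frac{\log_M n+\log\log n}{B}$ | $n^{1-1/D}$ |
| **Thm. 5.4**, constant $\alpha$ | any | $\log^2 n\log\log n$, each batch | – | – |

**Table 1.** Asymptotic bounds for fixed $D$, balancing parameter $\alpha$, cache size $M$ and block size $B$. A dash means that no bound is claimed here. Thm. 4.3 is deterministic, and the other rows hold with high probability. The last row assumes an oblivious adversary and uses $O(n\log n)$ space.

**Construction and Queries.** In Sec. 3 we use a tree that keeps the same splitting dimension for long runs of levels. Apart from tiny subtrees at the bottom, it has only $3D$ such layers. This shape and its query analysis come from the divided $k$-d tree [12] and the O-tree [11]. It is an ordinary binary $k$d-tree, so the standard query algorithms apply unchanged.

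**Updates.** In Sec. 4 we reduce a batch update, in the worst case, to constantly many rounds of one-dimensional batch operations. Subtrees are replaced by copies prepared in the background. The copying is itself a batch insertion, and so it inherits the work, span and cache bounds of an update.

**Prescribed Rules.** If the dimension can change at every level, keeping copies up to date in this way would multiply the cost by a constant at every level. In Sec. 5 we let each copy lag behind, and have it catch up in phases of geometrically decreasing length. Late phases are expensive. Random deadlines make it unlikely that many nodes on one path are in late phases together.

The results are theoretical. The constants in Sec. 4 grow exponentially with $D$, and we report no experiments.

## 2 Preliminaries

The dimension $D\ge2$ and the leaf capacity $\phi\ge1$ are constants. A *batch* consists of $m$ insertions and deletions of distinct points. In update bounds, $n$ is the tree size plus $m$, and is taken to be at least 16. Logarithms are to base 2, and $\log_M n$ is read as at least 1. *With high probability (whp)* means with probability $1-n^{-c}$ for any fixed $c$, where the hidden constants may depend on $c$.

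**Computational Model.** As in [14], we measure work and span in the binary fork-join model, and cache misses in the ideal-cache model. We assume $M=\Omega(B^2+\log n)$. Allocation takes constant time, discarded memory is reclaimed for free, and space counts the words in use.

**The $k$d-Tree.** Let $\prec_d$ order points by coordinate $d$, with ties broken lexicographically. An interior node $v$ stores its number of points $|v|$ and a *splitter*, which cuts one of these orders. A leaf stores at most $\phi$ points. The *cell* of a node is the box defined by the splitters above it.

A tree is *$\alpha$-balanced* if the children of each interior node $v$ differ in size by at most $\max(1,2\alpha|v|)$. This is the condition of [14], allowing for rounding. For constant $\alpha<1/2$ it implies height $O(\log n)$.

A *splitting rule* chooses the dimension of a node when the node is built. It does so in constant time from the node's depth, its cell and the bounding box of its points. The cyclic and widest-dimension rules are examples.

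**Primitives.** We use two deterministic, worst-case results.

**Fact 2.1** ([8]). Sorting $q$ keys takes $O(q\log q)$ work, $O(\log q\log\log q)$ span and $O(1+(q/B)\log_M q)$ cache misses.

**Fact 2.2** ([4, 16]). Consider binary search trees in which every subtree has at least a quarter of the external nodes of its parent's subtree. A sorted array of $q$ entries can be inserted into, deleted from or overwritten in such a tree with $z$ keys in
$$O(q\log(2+z/q))\ \text{work and}\ O(\log(2+z)\log(2+q))\ \text{span}.$$
Each node may carry fields computed in constant time from its own entry and its children's fields.

The same bounds hold for $q$ sorted rank or select queries, by the usual splitting of the query array down the tree.

## 3 Parallel Algorithm for Tree Construction

### 3.1 Algorithm Description

Fix a parameter $N\ge16$. Put $N_0=N$, and for $j=1,2,3$ let
$$N_j=\log^2N_{j-1},\qquad t_j=(N_{j-1}/N_j)^{1/D}\ge1 .$$
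There are $L=3D$ *layers*, arranged in three rounds. In round $j$, layer $i=(j-1)D+d$ uses the order $\prec_d$ and has target size
$$s_i=\lceil N_{j-1}/t_j^{\,d}\rceil\qquad(1\le d\le D).$$

An *$(L+1)$-tree* is a static cyclic $k$d-tree with median splits, stored in an array. For $i\le L$, an *$i$-tree* divides the order of layer $i$ into consecutive ranges called *slabs*. It stores three things.

- For each slab, an $(i+1)$-tree on the points of that slab.
- An *index*, which is a tree as in Fact 2.2 on the splitters between slabs. Each key points to its two adjacent slabs and records their sizes.
- A *directory*, which is a tree as in Fact 2.2 on all the points, in the order of layer $i$.

The index nodes are $k$d-tree nodes. If an index node has no left (right) index child, its left (right) child is the adjacent slab's tree. Point counts are kept as fields of the index. Queries never read the directories.

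A *layered tree* is a 1-tree with at most $1.1N$ points in which every $i$-tree, $i\le L$, satisfies the following.

> **Size invariant.** Every slab has at most $2.1s_i$ points. Unless it is the only slab, it has at least $0.9s_i$ points.

To *cut* $z$ points in layer $i$ is to divide them into $\max(1,\lfloor z/s_i\rfloor)$ consecutive pieces whose sizes differ by at most one. If $z\ge s_i$, all the sizes lie in $[s_i,2s_i]$.

To construct the tree, take $N=\max(16,n)$ and process the layers in order. In layer $i$, sort all points by their slab in the preceding layer and then by the order of layer $i$. Cut each group, and lay out its index and directory as perfectly balanced trees over the sorted arrays. Finally, build the $(L+1)$-trees in parallel, each one sequentially.

### 3.2 Theoretical Analysis

**Lemma 3.1 (Balance).** A layered tree is $3/8$-balanced.

*Proof.* One side of an index node has at most three times as many slabs as the other. Each side therefore holds at least a fraction $0.9/(0.9+3\cdot2.1)=1/8$ of the points. All other interior nodes split at a median. ∎

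**Lemma 3.2 (Queries).** On a layered tree, the standard traversal counts the points in an axis-parallel box in $O(N^{1-1/D})$ work. Reporting takes $O(k)$ more work for output size $k$.

*Proof.* Fix a facet of the box, normal to dimension $d$. Call a node *crossed* if its cell extends to both sides of the facet's hyperplane, where the hyperplane itself counts as part of the box's side. A crossed interior node has one crossed child if it splits dimension $d$, and two otherwise.

Every index in round $j$ has $O(t_j)$ slabs and height $O(\log N_{j-1})$. One of the $D$ layers of the round splits dimension $d$. So the round multiplies the number of crossed trees by $O(t_j^{D-1})$, and $O((N/N_j)^{1-1/D})$ trees are crossed at its end.

Every crossed index node of the round lies on a path of length $O(\log N_{j-1})$ to one of these trees. Since
$$N_j^{1-1/D}\ge N_j^{1/2}=\log N_{j-1},$$
the round has $O(N^{1-1/D})$ crossed nodes.

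A cyclic median tree on $O(N_3)$ points has $O(N_3^{1-1/D})$ crossed nodes, so the bottom trees also contribute $O(N^{1-1/D})$. Counting visits only the root and the children of nodes crossed by one of the $2D$ facets. Reporting also traverses subtrees inside the box, whose total size is $O(k)$. ∎

**Theorem 3.3 (Construction).** A layered tree on $n$ points can be built deterministically in $O(n\log n)$ work, $O(\log n\log\log n)$ span and $O(1+(n/B)\log_M n)$ cache misses.

*Proof.* Each of the $3D$ layers needs one sort and constantly many linear passes. Each bottom tree has $O(N_3)=O(\log\log n)$ points, so it fits in the cache and takes $O(\log n)$ span. The bottom trees lie consecutively in memory. Together they cost $O(n\log N_3)$ work and $O(1+n/B)$ misses. ∎

## 4 Parallel Algorithm for Batch Updates

### 4.1 Algorithm Description

We first use the top directory to discard insertions of present points and deletions of absent points. An $(L+1)$-tree is updated by rebuilding it. Now consider an $i$-tree with $i\le L$, and write $s=s_i$ and $e=s/50$.

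**Jobs.** A *job* replaces two or three consecutive slabs, or the only slab if there is just one. When it starts, it cuts the points in its range, using rank and select queries to find the new splitters. It creates an empty $(i+1)$-tree, called a *shadow*, for each new slab.

The job keeps a *cursor*, initially at the left end of its range. The shadows always hold exactly the current points of the range that precede the cursor. To *advance* the job by $a$ is to insert the next $a$ points into the shadows and move the cursor past them. If at most $a$ points remain, all are inserted and the job *finishes*. Its shadows are then installed in place of the old slabs.

A slab is *busy* if a job is replacing it, and *idle* otherwise. It is *dirty* if it has received an update since it was installed. A *unit* is either a job or an idle slab, so the units form a sequence.

> **Algorithm 1: Update an $i$-tree with a batch $P$**
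>
> 1. **Copy.** Sort $P$. For each job, let $q$ count the points of $P$ in units at distance at most two from it, including itself. If $q>0$, advance the job by $400q$. Install the shadows of all jobs that finish.
> 2. **Apply.** Update the directory. Call a slab *heavy* if its range contains more than $e$ points of $P$. Recursively update every other slab that $P$ touches. In each unfinished job, also apply the updates that precede the cursor to the shadows.
> 3. **Repair.** Mark every slab within distance two of a heavy slab. For each maximal run of marked slabs, read its current points from the directory and cut them. Insert each piece into an empty $(i+1)$-tree, and install these trees in place of the run.
> 4. **Start jobs.** Let $Y$ consist of the dirty idle slabs and their idle neighbors. Divide each maximal run of $Y$ of length at least two into groups of two or three, and start a job on each group. If there is only one slab and it is dirty and idle, start a job on it.

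The index is brought up to date after each of Steps 1–3. Within a step, all recursive calls run in parallel.

After Step 4, a dirty idle slab has at least one neighbor, and all its neighbors are busy. We say that it is *waiting*. It follows that Step 4 only needs to inspect slabs within distance two of those touched or installed by the batch.

**Changing $N$.** We always keep a successor of the whole tree under construction. Its parameter is the number of points when it starts, or 16 if that is larger. It is filled like a shadow in Steps 1 and 2, with $q=m$. When it finishes it becomes the live tree, and a new successor starts after that batch.

Suppose $m>N/50$ for the tree that is live after this copying. Then we discard both trees and insert the updated point set, which has size $O(m)$, into an empty tree with a new parameter.

### 4.2 Theoretical Analysis

**Lemma 4.1 (Progress).** Suppose a job starts on at most $6.3s$ points. Then the sum $Q$ of its values $q$, over all batches that leave it unfinished, is less than $e$.

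*Proof.* Such a batch copies $400q$ points and inserts at most $q$ points beyond the cursor. Hence $399Q\le6.3s$, and $Q<s/50$. ∎

**Lemma 4.2 (Sizes).** Algorithm 1 never marks a busy slab, and it preserves the size invariant.

*Proof.* We use induction on the batches. By the invariant, each existing job started on at most $6.3s$ points, so Lemma 4.1 applies to it.

*Marked slabs.* A heavy slab lies inside one of the units present at the start of the batch. After Step 1, each of those units still contains at least one slab. So every marked slab lies in a unit within distance two of a unit that contains more than $e$ points of $P$. A job in that position has $q>e$, and by Lemma 4.1 it finished in Step 1. Thus no marked slab is busy.

*Drift.* Until it is replaced or becomes heavy, an installed slab receives at most $4e$ updates:

- It receives at most $e$ in the batch that makes it dirty.
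- If it then waits, fix a neighboring job. By Lemma 4.1, the slab receives fewer than $e$ updates in batches that leave this job unfinished.
- If it is still waiting when that job finishes, it receives at most $e$ updates in that batch. It now has an idle neighbor, so Step 4 makes it busy, unless Step 3 has replaced it.
- While busy it receives fewer than $e$ updates, again by Lemma 4.1.

*Installation.* A job on several slabs starts on at least $1.8s$ points, so its pieces have sizes in $[s,2s]$. Fewer than $e$ updates are applied to its range before it finishes. The new slabs therefore have sizes in $[s-e,2s+e]$.

Next consider a run in Step 3 that does not cover all slabs. It has an unmarked neighbor, and the two slabs of the run nearest to that neighbor are not heavy. By the drift bound and their sizes at installation, each still has at least $s-5e=0.9s$ points. The run thus has at least $s$ points, and its pieces have sizes in $[s,2s]$.

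A job or run that covers all slabs either has at least $s$ points, in which case the same bounds hold, or produces a single slab. That slab remains the only one until it is replaced.

Adding the drift, every slab has at most $2s+5e=2.1s$ points. Every slab that is not the only one has at least $s-5e=0.9s$. ∎

**Theorem 4.3 (Worst-case updates).** For fixed $D\ge2$, a deterministic algorithm that chooses its own splitting dimensions maintains a single $3/8$-balanced $k$d-tree in $O(n)$ space. Range counting takes $O(n^{1-1/D})$ work, and reporting $k$ points takes $O(n^{1-1/D}+k)$. Every batch of $m$ updates takes $O(m\log n)$ work, $O(\log n\log(2+m))$ span and
$$O\!\left(m\log\Big(2+\frac nm\Big)+\frac mB\big(\log_M n+\log\log n\big)\right)$$
cache misses.

*Proof.* **Shape.** By the calculation in Lemma 4.1, a tree with parameter $N$ sees at most $N/50$ updates while under construction. It sees at most $N/50$ more in the batch that installs it. Afterwards it sees at most $N'/50$, where $N'\le1.04N$ is the parameter of its successor.

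The number of points therefore stays within $N/10$ of its value when $N$ was fixed. It is at most $1.1N$, and $N=O(n)$. By Lemma 4.2 the live tree is a layered tree, and Lemmas 3.1 and 3.2 give the balance and query bounds.

**Space.** An $i$-tree on $z$ points has $O(z+1)$ words of its own and $O(1+z/s_i)$ slabs and shadows. These hold at most $2z$ points together. Induction over the $3D$ layers gives linear space.

**One call.** Consider Algorithm 1 with $|P|=p$ on a tree with $z$ points.

- Each point of $P$ contributes to at most five jobs, so Step 1 copies $O(p)$ points.
- Step 2 passes on at most $2p$ updates.
- There are at most $p/e$ heavy slabs, so the marked runs hold at most $5(p/e)\cdot2.1s+p=O(p)$ points.

In all, $O(p)$ slabs and jobs are inspected, created or removed. Finding them, reading the points to be copied and choosing splitters take $O(p)$ rank and select queries on the index and directory. Runs and groups are formed by prefix sums.

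The call thus consists of one sort, constantly many operations from Fact 2.2 and prefix sums on $O(p)$ items, and three rounds of recursive calls of total batch size $O(p)$. Apart from the sort and the recursion, its work is $O(f(p,z))$, where $f(p,z)=p\log(2+z/p)$.

**All calls.** The number of layers is constant, so all calls fall into constantly many rounds. Within a round they act on distinct trees of one layer, with $\sum p=O(m)$ and $\sum z=O(n)$. The function $f$ is increasing, concave and homogeneous of degree one. Hence
$$\sum f(p,z)\le f\Big(\sum p,\sum z\Big)=O(m\log(2+n/m)).$$
We charge one cache miss to each unit of this work. The sorts add $O(m\log n)$ work and $O(m+(m/B)\log_M n)$ misses.

Finally, $O(m)$ bottom trees are rebuilt, each with $O(\log\log n)$ points. One such rebuild takes $O(\log n)$ sequential work and $O(1+(\log\log n)/B)$ misses. Every round has $O(\log n\log(2+m))$ span. ∎

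The work bound is optimal for comparison-based algorithms, for every batch size. Inserting the points $(x,\dots,x)$ and then traversing the tree sorts the keys $x$ with linear extra work.

## 5 Batch Updates under a Prescribed Splitting Rule

We now fix any splitting rule and any constant $0<\alpha<1/2$, and put $\beta=\alpha/2$.

### 5.1 Algorithm Description

Every interior node $v$ is built with an exact median split. Let $w(v)$ be the size of a node when it is built, and let its *age* be the number of updates applied to it since. We keep the age of every interior node at most $\beta w(v)$.

This implies $\alpha$-balance. At age zero the children differ by at most one. At age $a\ge1$ they differ by at most
$$1+a\le2\beta w(v)\le\frac{2\beta}{1-\beta}|v|\le2\alpha|v| .$$

**Subroutines.** $\mathrm{Build}$ sorts its points in all $D$ orders and then builds the tree level by level, stably partitioning the sorted lists. The lists provide the medians and bounding boxes.

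$\mathrm{CatchUp}(S,U,\delta)$ sends a time-ordered list $U$ of updates down a tree $S$. Suppose $b_u\ge1$ of them reach a node $u$. If $u$ is a leaf or $b_u>\delta w(u)$, we collect its points, apply the updates and call $\mathrm{Build}$. Otherwise we adjust its size and age and continue to its children. So the age of a surviving node $u$ grows by at most $\delta w(u)$.

**Deadlines and Phases.** The *live* tree is the one that answers queries. For an interior node $v$, write $w=w(v)$ and $\tau=\lfloor\beta w/4\rfloor$. If $\tau\ge1$, the node draws an independent *deadline* $\Delta$ uniformly from $\{\tau+1,\dots,2\tau\}$. The deadline is not used until the node becomes live.

The *remaining time* $r$ is $\Delta$ minus the number of updates that $v$ has received while live. The node is in *phase* 0 if $r>\tau$, and in phase $j\ge1$ if
$$\tau2^{-j}<r\le\tau2^{1-j}.$$
Leaves and nodes with $\tau=0$ have constant size. We give them $r=1$ and phase 0.

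For $\tau\ge1$, let $J=2+\lfloor\log\tau\rfloor$ and $H_J=\sum_{j\le J}1/j$. For $1\le j\le J$ and a large constant $K$, define
$$\delta_j=\frac\beta8\left(\frac1{j^2}+\frac1{jH_J}+\frac1J\right),\qquad \sigma_j=\frac{K\log w}{\delta_j}.$$
The $\delta_j$ decrease, and
$$\sum_{j\le J}\delta_j\le\frac\beta2,\qquad \frac1{\delta_j}=O\big(\min\{j^2,\ j\log\log n,\ \log n\}\big).\tag{1}$$

**Tasks.** In phase $j\ge1$, a live node $v$ works on its *task $j$*. It also logs the updates that reach it after that task starts.

Task 1 runs $\mathrm{Build}$ on the points that $v$ holds when the task starts. The result is the *shadow* of $v$. We update the live tree by path copying, so one pointer preserves these points for the task. Task $j\ge2$ runs $\mathrm{CatchUp}$ on the shadow, with the log accumulated since task $j-1$ started and with threshold $\delta_j$. Nodes inside a shadow run no tasks of their own.

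A batch is first filtered, by searching for each point, so that every remaining update changes the set. It then visits the root.

> **Algorithm 2: Visit a live node $v$ in phase $j$ with $b\ge1$ updates**
>
> 1. If $r\le2b$, **replace** the subtree of $v$ and return. If $j=0$, use $\mathrm{Build}$ on the updated points. If $j\ge1$, complete task $j$, run $\mathrm{CatchUp}$ with threshold $\delta_{j+1}$ on the log and the new updates, and make the shadow live.
> 2. Otherwise, partition the updates, visit the affected children in parallel, and set $r\gets r-b$.
>
> Once the live tree is updated, all nodes that took Step 2 do the following in parallel.
>
> 3. If $j\ge1$, log the $b$ updates and run task $j$ for $b\sigma_j$ units of work.
> 4. If the phase has become $j+1$, start task $j+1$ and a new log, and run that task for $b\sigma_{j+1}$ units.

In Step 2 the remaining time falls by less than half, so the phase rises by at most one.

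### 5.2 Theoretical Analysis

**Lemma 5.1 (Subroutines).** $\mathrm{Build}$ on $z$ points takes $O(z\log z)$ work. On a tree satisfying the age bound, $\mathrm{CatchUp}(S,U,\delta)$ takes $O((|U|/\delta)\log z)$ work, where $z=|S|+|U|+2$ and $\delta\le1$. Either routine can be advanced by $W\ge\log z$ units, or to completion if fewer remain, in $O(W)$ work and $O(\log^2z)$ span.

*Proof.* The bound for $\mathrm{Build}$ is immediate. In $\mathrm{CatchUp}$, routing costs $O(|U|\log z)$. The rebuilt subtrees are disjoint. A rebuilt interior node $u$ involves at most $2w(u)+b_u=O(b_u/\delta)$ points, and a rebuilt leaf involves $O(b_u)$. This gives the work bound.

To allow pausing, process all subtrees together, one level at a time, and sort by bottom-up mergesort. Routing, collecting, sorting and building then take $O(\log z)$ passes over arrays. Each pass is a parallel loop or a segmented prefix sum with constant work per item, except for the merging passes. There, on an array of length $y$, an iteration finds its starting position by binary search and produces $\lceil\log y\rceil$ outputs. Any pass can be stopped after a prefix of its iterations, and any interval of a pass runs in $O(\log z)$ span. ∎

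**Lemma 5.2 (One node).** Each task is complete before the next one starts, and the age bound is preserved. A visit with $b$ updates in phase $j$ costs, excluding recursive visits,
$$O\big(b\log n\cdot\min\{(j+1)^2,\ (j+1)\log\log n,\ \log n\}\big).$$

*Proof.* Task 1 takes $O(w\log w)$ work, and $\tau=\Theta(w)$. Task $j\ge2$ handles at most $\tau2^{2-j}$ updates, since this bounds the remaining time when task $j-1$ started. For $K$ large enough, Lemma 5.1 shows that task $j$ needs at most $\tau2^{-j}\sigma_j$ units.

Task $j$ receives $\sigma_j$ units for every update, from the batch that enters phase $j$ through the batch that leaves it. These batches take $r$ from above $\tau2^{1-j}$ to at most $\tau2^{-j}$. So they contain more than $\tau2^{-j}$ updates, and the task is complete in time.

A shadow undergoes at most one $\mathrm{CatchUp}$ with each threshold $\delta_j$. By (1), each of its interior nodes $u$ has age at most $\beta w(u)/2$. Once live, $u$ survives fewer than $\Delta\le\beta w(u)/2$ further updates. This proves the age bound.

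Steps 2–4 cost $O(b\sigma_{j+1})$. A replacement in phase 0 has $w=O(b)$ and costs $O(b\log n)$. A replacement in phase $j\ge1$ has $\tau2^{-j}<r\le2b$. Completing task $j$ therefore costs $O(b\sigma_j)$. The final $\mathrm{CatchUp}$ handles at most $\tau2^{1-j}+b\le5b$ updates and costs $O((b/\delta_{j+1})\log n)$. Now apply (1). ∎

**Lemma 5.3 (Phases on a path).** Fix the sequence of batches independently of the deadlines. Fix one batch and a point $p$. Let $j_i$ be the phase, just before that batch, of the depth-$i$ node on the search path of $p$, or 0 if there is none. Then for all $j\ge1$,
$$\Pr[\,j_i\ge j\mid j_0,\dots,j_{i-1}\,]=O(2^{-j}).$$

*Proof.* The output of $\mathrm{Build}$ depends only on its point set, depth and cell. Hence the time at which a live node replaces itself, and the shape of its replacement, do not depend on any deadline below it.

Condition on the deadlines of all nodes that have been live at depths less than $i$. This fixes $j_0,\dots,j_{i-1}$. It also fixes the parent of our node, the time at which that parent became live, and the cell $C$ of our node. For $i=0$, take $C$ to be the whole space and start at the beginning.

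Let $u_1,u_2,\dots$ be the nodes that have occupied this position since that time, and expose their deadlines $\Delta_1,\Delta_2,\dots$ in order. Let $x_h$ count the updates in $C$ from the time $u_h$ becomes live until just before the fixed batch. Both $x_h$ and the parameter $\tau_h$ of $u_h$ are determined before $\Delta_h$ is exposed. For a leaf, take $\tau_h=0$.

If $u_h$ is the current occupant and is in phase at least $j$, then
$$1\le\Delta_h-x_h\le\tau_h2^{1-j}.$$
Given the earlier deadlines, this has probability at most $2^{1-j}$. It has probability zero unless $x_h<2\tau_h$, in which case we call $h$ *eligible*.

It remains to show that only $O(1)$ indices are eligible. Let $h$ be the first, and put $w=w(u_h)$. Fewer than $\beta w/2$ updates reach $C$ between the time $u_h$ becomes live and the fixed batch. Throughout that time $C$ holds at least $(1-\beta)w$ points. So every later occupant $u$ has $w(u)\ge\frac{1-\beta}{1+\beta}w$.

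An occupant with deadline $\Delta$ is replaced only after receiving $\Delta-r+b\ge\Delta/2$ updates. An occupant without a deadline has constant size and receives at least one. Either way, each replaced occupant accounts for $\Omega(\beta w)$ of the updates. There are thus $O(1)$ occupants from $u_h$ onward, and summing over them proves the lemma. ∎

**Theorem 5.4 (Any splitting rule).** For fixed $D$, any splitting rule as in Sec. 2 and any constant $0<\alpha<1/2$, a single $\alpha$-balanced $k$d-tree following that rule can be maintained in $O(n\log n)$ space. Every batch of $m$ updates takes $O(\log^2n)$ span and $O(m\log^3n)$ work, whatever the random choices. If the update sequence is independent of those choices, each batch takes $O(m\log^2n)$ work in expectation and $O(m\log^2n\log\log n)$ work whp.

*Proof.* Balance follows from Lemma 5.2. A live node $v$ needs $O(w(v))=O(|v|)$ words for its preserved version, shadow, log and current task. These sum to $O(n\log n)$.

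Partitioning the batch along $O(\log n)$ levels has $O(\log^2n)$ span. At most one replacement occurs on each path, and Steps 3 and 4 run at all nodes in parallel. Lemma 5.1 then gives the span bound.

By Lemma 5.2, the work charged to one point of the batch is
$$O\Big(\log n\sum_{i<h}\min\{(j_i+1)^2,\ (j_i+1)\log\log n,\ \log n\}\Big),$$
where $h=O(\log n)$ is a deterministic bound on the number of levels. The third term gives $O(\log^3n)$ in all cases. By Lemma 5.3, $\mathbb E[(j_i+1)^2]=O(1)$, so the first term gives $O(\log^2n)$ in expectation.

Lemma 5.3 also gives $\mathbb E[2^{j_i/2}\mid j_0,\dots,j_{i-1}]\le A$ for a constant $A$. Therefore
$$\mathbb E\big[2^{\frac12\sum_ij_i}\big]\le A^h=n^{O(1)},$$
and Markov's inequality shows that $\sum_ij_i=O(\log n)$ whp. The second term now gives $O(\log^2n\log\log n)$. A union bound over the $m\le n$ points completes the proof. ∎

## 6 Related Work

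Partial rebuilding is treated by Overmars [15]. Its parallel versions [5, 14] have the amortized work bounds in Tab. 1, and Brown [7] gives a recent sequential implementation. The BDL-tree [17] keeps logarithmically many static trees and also has $O(\log^2n)$ amortized work. Men, Huang, Gu and Sun [13] obtain faster batch updates by turning to other spatial indexes. We know of no earlier non-amortized polylogarithmic bound for a single weight-balanced $k$d-tree with a prescribed rule.

The closest predecessors of Thm. 4.3 are sequential. The divided $k$-d tree of van Kreveld and Overmars [12] introduced long runs in one dimension. It has $O(\log n)$ worst-case updates, but its range queries lose a factor of $\log^{1/D}n$. The O-tree of Kanth and Singh [11] removes that factor by stopping at cells of polylogarithmic size. Its updates are amortized and take $O(\log_Bn)$ I/Os, which for single updates is better than our cache bound. The cross-tree of Grossi and Italiano [9] also combines logarithmic updates with $O(n^{1-1/D})$ queries, but it is a product of trees rather than a $k$d-tree. What Thm. 4.3 adds is worst-case parallel batches on one weight-balanced $k$d-tree, with no loss in query work.

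Several of our tools have precedents. Copying a structure in the background is global rebuilding [15]. Letting a small piece wait for a busy neighbor, and pay for that neighbor's progress, follows Andersson and Thorup [1]. Dividing a fixed slack among logarithmically many thresholds is familiar from list labeling [10]. Random offsets are used to desynchronize deadlines in cup games [2]. Construction from presorted lists is standard; see, for example, [6].

## 7 Conclusion

With a suitable choice of splitting dimensions, a single $k$d-tree can be updated in parallel with the worst-case work of a binary search tree while keeping its range-query bound. With a prescribed rule, $O(n\log n)$ space and an oblivious adversary, each batch meets the Pkd-tree's amortized work bound in expectation, and comes within a $\log\log n$ factor of it whp. We leave open whether Thm. 5.4 can be achieved in linear space with the Pkd-tree's cache bound, and whether the term $\log(2+n/m)$ in Thm. 4.3 can be lowered to $1+\log_B(n/m)$.
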